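# Minimax Causal Inference with a Covariate Representation Shared by Past Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariates have dimension $d$ and the nuisance functions have smoothness $s<d/4$, an observational study of size $n_0$ cannot estimate its average treatment effect at the rate $n_0^{-1/2}$. Wu, He and Zheng (2023) proposed borrowing a covariate representation from past studies, and left the theory for observational data open. We determine what such a history is worth. With $N$ past records from exchangeable studies that share an unknown nonlinear representation, the minimax rate is
$$n_0^{-1/2}+(n_0N)^{-2s/(4s+d)}.$$
The parametric rate therefore returns exactly when $N\gtrsim n_0^{d/(4s)}$. This is a factor $\sqrt{n_0}$ less history than the usual guarantee for double machine learning requires. Above the threshold we obtain Wald intervals, and one extra logarithm allows an unknown covariate distribution. The rate is exact for linear and polynomial task-specific functions, and exact up to logarithms for analytic ones. No task diversity condition is used.

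**Key words:** causal inference, covariate representation, observational studies, minimax rates

## 1. Introduction

In an observational study, adjusting for *covariates* is what turns a comparison into a causal estimate. Any error left by the adjustment becomes bias. Wu, He and Zheng (2023) observed that a platform holds many earlier studies, whose treatments and outcomes differ but may depend on the covariates through one low-dimensional representation. They proved guarantees for the average treatment effect (ATE) in randomized experiments, where a poor representation costs only variance. For observational studies they gave simulations and left the analysis as future work. That problem presents two challenges.

**Challenge in adjusting within one study:** Suppose the propensity score and the outcome regressions have smoothness $s<d/4$. From $n_0$ records, no estimator of the ATE converges faster than $n_0^{-4s/(4s+d)}$ (Robins et al. 2009). Higher-order estimators attain this rate under conditions on the covariate density (Robins et al. 2017). With 50 covariates, even twelve derivatives do not give the parametric rate.

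**Challenge in adjusting with a learned representation:** The natural plan is to learn the representation from $N$ past records and then apply double machine learning (Chernozhukov et al. 2018). Its guarantee requires the product of the two nuisance errors to be $o(n_0^{-1/2})$. Even if all studies were identical, the best rate for each nuisance function would be $N^{-s/(2s+d)}$ (Stone 1982). The guarantee thus needs $N\gg n_0^{d/(4s)+1/2}$.

We show that the representation need not be estimated this accurately. We learn instead how to weight the past records so that they behave like a second, much larger sample from the new study. The weights can be found even when no single study is large enough to detect the confounding.

Several recent papers study causal inference with pre-trained representations. Schulte, Rügamer and Nagler (2025) assume that the representation is valid for adjustment. Shimizu (2026) analyzes double machine learning with embeddings from a source task. Aradillas Fernandez et al. (2026) use sensitivity analysis when the approximation bias is not negligible. Bhattacharya, Chen and Liang (2025), Shi, Imai and Zhang (2026) and Swaroop et al. (2026) pool information across studies or outcomes in other ways. In learning theory, Tripuraneni, Jordan and Jin (2020) bound prediction error under task diversity, and Cai, Chakraborty and Kpotufe (2026) give sharp rates for a shared linear subspace. To our knowledge, the minimax rate of the ATE in the present model was not known.

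We build on several earlier ideas:

- weighting donors, as in synthetic control (Abadie, Diamond and Hainmueller 2010);
- bias-corrected estimation of squared norms (Bickel and Ritov 1988);
- undersmoothing on separate folds (Newey and Robins 2018, McClean et al. 2024);
- frequency truncation for cubic functionals (Kerkyacharian and Picard 1996);
- random-bump lower bounds (Birgé and Massart 1995, Robins et al. 2009).

**Our results:** (1) We prove matching upper and lower bounds for the ATE of the new study (Theorems 1 and 2). Its effective sample size is the geometric mean $\sqrt{n_0N}$. (2) Above the threshold $N\asymp n_0^{d/(4s)}$, our estimator is asymptotically equivalent to the doubly robust estimator that knows the true nuisance functions (Theorem 3). Corollary 1 covers logistic and smooth neural-network heads. (3) If every direction in the history is strongly expressed, the effective sample size rises to $N$, and this is also sharp (Theorem 4).

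## 2. Problem Setup

**Example 1: (Opt-in features)** A platform releases many features that customers may switch on. Each release has its own take-up rule and metric, but both depend on a few unknown traits of the customer's record.

**Example 2: (Health records)** A health system evaluates many therapies in one population. Prescribing and recovery depend on the chart through a few unknown measures of severity.

We observe past tasks $T_1,\dots,T_K$ with $n$ records each, and a new task $T_0$ with $n_0\le n$ records. Put $N=nK$. Task $k$ has law $\mathbb P^{(k)}$, and all records are independent given these laws.

A record is $(X,I,Y)$, where $X\in[0,1]^d$, $I\in\{0,1\}$, and $Y=Y(I)$ with $Y(0),Y(1)\in[0,1]$. The covariate has the same law $P$ in every task. Norms and inner products are those of $L^2(P)$ unless marked otherwise. Write
$$e_k(x)=\mathbb P^{(k)}(I=1\mid X=x),\qquad m_{k,l}(x)=\mathbb E^{(k)}[Y\mid X=x,I=l].$$
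Fix $L\ge4$.

**Assumption 1** (Unconfoundedness). In each task, $(Y(0),Y(1))$ is independent of $I$ given $X$.

**Assumption 2** (Overlap). We have $1/L\le e_k\le1-1/L$, and $P$ has a density with values in $[1/L,L]$.

The target is $\tau=\int(m_{0,1}-m_{0,0})\,dP$. The tasks are linked through an unknown map $\mathbf h:[0,1]^d\to\mathbb R^r$: each $e_k$ and $m_{k,l}$ is a task-specific function, or *head*, applied to $\mathbf h(x)$. Separate representations for treatments and outcomes are covered by concatenating them.

## 3. Our Algorithm

We estimate $\psi=\int m_{0,1}\,dP$. The control mean is handled by replacing $I$ with $1-I$. For now $P$ is known. Put
$$O=(I,IY),\qquad \mu_k(x)=\mathbb E^{(k)}[O\mid X=x]=(e_k,u_k)(x),\qquad u_k=e_km_{k,1}.$$

**Synthetic studies.** Keep at most $\lceil n_0^{d/s}\rceil$ past tasks, and at most that many records from each. This does not affect the rates or growth conditions of Theorems 1 and 3. Repeatedly draw a label $Z$ uniformly from $\{1,\dots,K\}$ and take an unused record from task $Z$. In this way fill eight folds of size $N'=\lfloor N/16\rfloor$. If a task runs out, return 0.

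For $v\in\mathbb R^K$, the weighted response $v_ZO$ has regression function
$$\mathbb E[v_ZO\mid X]=F_v(X),\qquad F_v=\frac1K\sum_{k=1}^Kv_k\mu_k .$$
Each $v$ thus defines a synthetic study of size of order $N$. We seek $v$ with $F_v$ close to $\mu_0$.

**Series estimators.** Let $V(J,j)$ be the piecewise polynomials of degree at most $j$ on a partition of $[0,1]^d$ into $J$ equal cubes. Cell counts are rounded down to powers of $2^d$. Given an orthonormal basis $\varphi$ of such a space, the series estimator of a response $W$ on a fold is
$$\mathcal SW(x)=\varphi(x)^\top\frac1{N'}\sum_i\varphi(X_i)W_i .$$
Put $p=\lceil s\rceil-1$ and $V=V(D,2p)$. Let $\hat F_v^j$ be $\mathcal S(v_ZO)$, computed coordinatewise in $V$ on fold $j$. The resolution $D$ may exceed $N$, so $\hat F_v^j$ need not be consistent.

**A truncated product.** When $D>N$, the product of two series estimators is too noisy. In that case put $M=\sqrt{ND}$, and let $\Pi_1,\Pi_2,\Pi_3$ be the projections onto
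$$V(N,p)\subset V(M,p)\subset V(M,2p).$$
For $\alpha,\beta\in V$, write $\alpha_j=\Pi_j\alpha$ and $\beta_j=\Pi_j\beta$, and define
$$\alpha\star\beta=\alpha_2\beta_3+\alpha_3\beta_2-\alpha_2\beta_2+\alpha_1(\beta-\beta_3)+(\alpha-\alpha_3)\beta_1+\Pi_1[(\alpha-\alpha_2)(\beta-\beta_2)].\tag{1}$$
When $D\le N$, put $\alpha\star\beta=\alpha\beta$.

**Algorithm 1.** The inputs are $D$, a rank $R$ and a bound $\Lambda$. Split $T_0$ into halves, with sample averages $\mathbb P_1$ and $\mathbb P_2$.

1. *Learn the representation.* Put $\hat q(v)=\langle\hat F_v^1,\hat F_v^2\rangle$. Choose $\hat U\in[-1,1]^{K\times R}$ to minimize
$$\max_{v\in[-1,1]^K}\ \min_{c\in[-1,1]^R}\hat q(v-Uc).$$

2. *Locate the new task.* Choose $\hat c\in[-\Lambda,\Lambda]^R$ to minimize
$$\hat Q(c)=\langle\hat F^3_{\hat Uc},\hat F^4_{\hat Uc}\rangle-\mathbb P_1\big[O\cdot(\hat F^3_{\hat Uc}+\hat F^4_{\hat Uc})(X)\big],$$
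and put $w=\hat U\hat c$.

3. *Estimate the nuisance functions.* On fold 5, compute $\mathcal S(w_ZO)$ in $V(N^{d/(2s+d)},p)$. Clip it to $[1/(2L),2]\times[-1,2]$, call the result $(\tilde e,\tilde u)$, and put $\tilde m=\tilde u/\tilde e$. On folds 6 and 7 respectively, compute in $V$
$$\hat a=\mathcal S\Big(\frac2{\tilde e(X)}-\frac{w_ZI}{\tilde e(X)^2}\Big),\qquad \hat b=\mathcal S\Big(\tilde m(X)+\frac{w_ZI\,(Y-\tilde m(X))}{\tilde e(X)}\Big).$$

4. *Score the new task.* Compute
$$\hat\psi=\mathbb P_2\big[\hat b(X)+IY\hat a(X)-I(\hat a\star\hat b)(X)\big].$$

Repeat Steps 2–4 with the halves exchanged, and repeat the procedure for the control arm. Each record of $T_0$ then has a treated score and a control score. Let $\hat\tau$ and $\hat\sigma^2$ be the sample mean and variance of their differences.

The learned representation $\hat U$ consists of $R$ weightings of the past data. If $P$ is unknown, we take $D\le N$ and make three changes. The estimator $\mathcal S$ becomes ordinary least squares. Step 1 uses the Lebesgue inner product. Step 2 computes its inner product under the empirical covariate law of fold 8.

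## 4. Theoretical Results

### 4.1 Assumptions

Let $H^s(L)$ be the set of functions whose derivatives of order at most $p$ are bounded by $L$, and whose derivatives of order $p$ are $(s-p)$-Hölder with constant $L$.

**Assumption 3** (Shared representation). For some unknown $\mathbf h:[0,1]^d\to\mathbb R^r$, every $e_k$ and $m_{k,l}$ is a polynomial of degree at most $q$ in $\mathbf h(x)$.

For each arm, the functions $\mu_0,\dots,\mu_K$ then span a space of dimension at most $R=2\binom{r+2q}{r}$. The upper bounds use only this consequence.

**Assumption 4** (Smoothness). Every $e_k$ and $m_{k,l}$ lies in $H^s(L)$, where $0<s<d/4$.

**Assumption 5** (Exchangeable tasks). The laws $\mathbb P^{(0)},\dots,\mathbb P^{(K)}$ are random and exchangeable, and they satisfy Assumptions 1–4 almost surely.

Assumption 5 covers independent draws from any population of tasks. It also covers any fixed collection of tasks placed in random order. The tasks may be nearly collinear, and parts of $\mathbf h$ may be arbitrarily weak.

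### 4.2 Estimating the ATE with a shared representation

The constants $c,C>0$ depend only on $(s,d,L)$. Proofs are in the Supplementary Material.

**Theorem 1** (Upper bound). *Let Assumptions 1–5 hold, with $P$ known. Let $\delta\in(0,1)$, $\Lambda=2R/\delta$ and $K\ge\Lambda$. Run Algorithm 1 with $D=(n_0N)^{d/(4s+d)}$, and truncate $\hat\tau$ to $[-1,1]$. With probability at least $1-C\delta$,*
$$|\hat\tau-\tau|\le C\Lambda^C\Big\{n_0^{-1/2}+(n_0N)^{-2s/(4s+d)}\Big\}.$$

**Theorem 2** (Lower bound). *Let $rq\ge2$, $K\ge1$ and $n\ge n_0$. For every estimator $\hat\tau$, there is an instance of Assumptions 1–5 with uniform $P$ and i.i.d. tasks in which*
$$\mathbb P\Big(|\hat\tau-\tau|\ge c\big\{n_0^{-1/2}+(n_0N)^{-2s/(4s+d)}\big\}\Big)\ge\frac13 .$$
*This holds even if the estimator is told the heads of all past tasks.*

For a fixed rank and confidence level, these bounds determine the minimax rate once $K$ exceeds a constant. The rate is $n_0^{-1/2}$ if and only if $N\gtrsim n_0^{d/(4s)}$. It depends on the history only through $N$, so dividing the history among many unrelated treatments, with unknown heads, costs only a constant.

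For inference, define
$$\phi(X,I,Y)=m_{0,1}(X)-m_{0,0}(X)-\tau+\frac{I(Y-m_{0,1}(X))}{e_0(X)}-\frac{(1-I)(Y-m_{0,0}(X))}{1-e_0(X)}.$$
Its variance $\sigma^2$ under $\mathbb P^{(0)}$ is the single-study efficiency bound of Hahn (1998). This is also the benchmark that Wu et al. (2023) use for randomized experiments.

**Theorem 3** (Inference). *Let Assumptions 1–5 hold with fixed $(s,d,L,r,q)$, and let $n_0,K\to\infty$. Suppose that either*

*(a) $P$ is known and $N/n_0^{d/(4s)}\to\infty$, or*

*(b) $P$ is unknown and $N/(n_0^{d/(4s)}\log n_0)\to\infty$.*

*Then there are deterministic choices of $D$ and $\Lambda$ such that, uniformly over the model,*
$$\sqrt{n_0}(\hat\tau-\tau)=\frac1{\sqrt{n_0}}\sum_{T_0}\phi(X,I,Y)+o_p(1),\qquad\hat\sigma^2=\sigma^2+o_p(1).$$
*If $\sigma$ is bounded away from zero, then $\sqrt{n_0}(\hat\tau-\tau)/\hat\sigma\to\mathcal N(0,1)$ in distribution.*

Part (b) requires no smoothness of the covariate density. The next result covers logistic heads and fixed tanh networks with bounded weights. These are the types of head in the simulations of Wu et al. (2023).

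**Corollary 1** (Analytic heads). *Replace Assumptions 3 and 4 by the following. The map $\mathbf h$ takes values in $[-1,1]^r$, and its coordinates lie in $H^s(L)$. Each head is holomorphic and bounded by $L$ on a fixed complex neighborhood of $[-1,1]^r$. The tasks are exchangeable together with their heads. Let constants depend also on $r$ and the neighborhood.*

*Then Theorem 1 holds with $R=\lceil C\log^r(2n_0)\rceil$. The conclusions of Theorem 3 hold, with $P$ unknown, when $K/\log^rn_0\to\infty$ and $N\ge n_0^{d/(4s)}\log^Cn_0$.*

The hard instances in Theorem 2 have diverse heads but a weak, rapidly varying confounder. Excluding weak directions changes the exponent.

**Theorem 4** (Strong representations). *Add the assumption that, for each arm, every nonzero eigenvalue of $\Sigma=K^{-1}\sum_{k=1}^K\mu_k\otimes\mu_k$ is at least a fixed, sufficiently small $\gamma>0$. For $K\ge3$, the bounds of Theorems 1 and 2 then hold with the rate*
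$$n_0^{-1/2}+N^{-4s/(4s+d)}.$$
*The upper bound uses a modified estimator, with constants depending on $\gamma$. The lower bound uses exchangeable tasks.*

## 5. Numerical Comparison

The table evaluates the formulas above. It is not a simulation, and it omits constants, which can grow quickly with $d$.

| Setting | Error beyond $n_0^{-1/2}$ | $N$ needed for the rate $n_0^{-1/2}$ | $d=50,\ s=10,\ n_0=10^4$ |
|---|---|---|---|
| New study alone | $n_0^{-4s/(4s+d)}$ | not attainable | not attainable |
| Product of the best nuisance rates | $N^{-2s/(2s+d)}$ | $n_0^{d/(4s)+1/2}$ | $10^7$ |
| Minimax (Theorems 1 and 2) | $(n_0N)^{-2s/(4s+d)}$ | $n_0^{d/(4s)}$ | $10^5$ |
| Minimax, strong case (Theorem 4) | $N^{-4s/(4s+d)}$ | $n_0^{d/(8s)+1/2}$ | $3\times10^4$ |

## 6. Conclusion

Past studies of other treatments can restore parametric inference in an observational study at any positive smoothness, and we have found how much history this takes.

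The results have limits. Step 1 is nonconvex, and we make no claim about its running time. The procedure needs $s$ and a bound on the rank. Below the parametric threshold we assume that $P$ is known. Heads that are merely Lipschitz, and past studies smaller than the new one, are not covered.

# Supplementary Material

## A. Supplementary materials for Section 3

**Conventions.** Here $x\lesssim y$ means $x\le C\Lambda^Cy$, where $\Lambda=2R/\delta\le K$, and $O(\cdot)$ hides the same factor. "With high probability" means outside an event of probability $C\delta$. By Markov's inequality, a bound $\lesssim$ on a first or second moment gives the corresponding bound with high probability.

We assume $n_0\ge C\Lambda$, since otherwise Theorem 1 is trivial. A task then runs out of records with probability at most $Ke^{-n/6}\le\delta$. We may therefore give each task an unlimited supply of records. Given the task laws, the folds are then independent i.i.d. samples in which $Z$ is independent of $X$.

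Either $D$ is as in Theorem 1, or $D\le N$. In both cases $D\le N^2$. Put
$$t=D^{-2s/d}+\sqrt{\frac D{n_0N}},\qquad\varepsilon^2=t+\frac1{n_0}.$$
For every $D$ we have $t\ge(n_0N)^{-2s/(4s+d)}\ge N^{-4s/(4s+d)}$. Hence
$$N^{-1/2}\le t,\qquad N^{-4s/(2s+d)}\le t.\tag{2}$$

**A quick recap of series estimators.** Let $\Pi$ project onto $V(J,j)$, where $p\le j\le2p$. Since the density is bounded above and below, this space has an orthonormal basis with a bounded number of functions on each cell, each supported on that cell and bounded by $C\sqrt J$. Together with Taylor's theorem, this gives
$$\|\Pi f\|_\infty\le C\|f\|_\infty,\qquad\|f-\Pi f\|_\infty\le CL'J^{-s/d}\quad\text{for }f\in H^s(L').\tag{3}$$

Suppose $\mathbb E[W^2\mid X]\le B^2$. Then $\mathcal SW=\Pi\,\mathbb E[W\mid X=\cdot\,]+\xi$, where $\xi$ is centered and
$$\mathbb E\langle\xi,g\rangle^2\le\frac{CB^2\|g\|^2}N,\qquad\sup_x\mathbb E\,\xi(x)^2\le\frac{CB^2J}N.\tag{4}$$
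If $|W|\lesssim1$ and $J\le N$, the independent summands of $\xi(x)$ are $O(J/N)$. In that case we also have $\mathbb E\,\xi(x)^4\lesssim(J/N)^2$.

Write $\hat F_v^j=G_v^j+\xi_v^j$, where $G_v^j$ is the mean. Lemmas 2 and 3 use only two facts about this mean. It is a linear function of $F_v$, so it ranges over a space of dimension at most $R$. It also satisfies $\|G_v^j-F_v\|\le C|v|_\infty D^{-s/d}$.

**Spanners.** A compact set in a space of dimension at most $R$ contains $R$ points that generate each of its points with coefficients in $[-1,1]$. To see this, choose a basis from the set with maximal absolute determinant and apply Cramer's rule (Awerbuch and Kleinberg 2008). The next proof is a total-sensitivity argument in the sense of Langberg and Schulman (2010).

**Lemma 1.** *With probability at least $1-\delta$, we have $\mu_0=F_{w^*}$ for some $w^*$ with $|w^*|_\infty\le\Lambda$.*

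*Proof.* Give the linear functionals on $\operatorname{span}\{\mu_0,\dots,\mu_K\}$ the norm $\sum_{k=0}^K|\ell(\mu_k)|$. Let $\pi_k$ be the maximum of $|\ell(\mu_k)|$ over the unit ball. If $\ell_1,\dots,\ell_R$ is a spanner of that ball, then
$$\sum_k\pi_k\le\sum_i\sum_k|\ell_i(\mu_k)|\le R .$$
Exchangeability gives $\mathbb E\pi_0\le R/K$. Thus $\pi_0\le\Lambda/(2K)\le1/2$ with probability at least $1-\delta$. On this event, every $\ell$ satisfies
$$|\ell(\mu_0)|\le\frac\Lambda K\sum_{k\ge1}|\ell(\mu_k)|.$$
The right side is the support function of the compact convex set $\{F_v:|v|_\infty\le\Lambda\}$. That set therefore contains $\mu_0$. ∎

From now on we condition on task laws for which Lemma 1 holds.

**Lemma 2** (Step 1). *With high probability, for every $v\in[-1,1]^K$ there is $c\in[-1,1]^R$ with $\|F_v-F_{\hat Uc}\|\lesssim\varepsilon$.*

*Proof.* On one fold, write $\hat F_v=\sum_iv_{Z_i}\omega_i$, where $\omega_i=\varphi(\cdot)^\top\varphi(X_i)O_i/N'$. Take independent random signs $\epsilon_i$, and put
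$$\zeta_k=\sum_{i:Z_i=k}\epsilon_i\omega_i,\qquad\zeta=\sum_k\zeta_k .$$
Given the labels, the $\zeta_k$ are independent and symmetric, and
$$\sum_k\mathbb E\langle\zeta_k,g\rangle^2=\mathbb E\langle\zeta,g\rangle^2\lesssim\|g\|^2/N .$$

We claim that, for any bounded set $\mathcal G$ of functions,
$$\mathbb E\sup_{|v|_\infty\le1}\sup_{g\in\mathcal G}|\langle\xi_v,g\rangle|\lesssim n^{-1/2}\sup_{g\in\mathcal G}\|g\|+\mathbb E\sup_{g\in\mathcal G}|\langle\zeta,g\rangle|.\tag{5}$$
By symmetrization, the left side is at most $2\mathbb E\sup_g\sum_k|\langle\zeta_k,g\rangle|$. Condition on the labels and center each summand. By Cauchy–Schwarz, the means add up to $O(\sqrt{K/N}\|g\|)=O(n^{-1/2}\|g\|)$. For the centered part, symmetrize over $k$. The contraction inequality for the 1-Lipschitz map $|\cdot|$ removes the inner absolute values (Ledoux and Talagrand 1991, Theorem 4.12). The symmetry of the $\zeta_k$ absorbs the new signs. This proves (5).

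We apply (5) three times, always with $|v|_\infty\le1$.

First, take $\mathcal G$ to be the unit ball of the span of the $G_v^2$, which has dimension at most $R$. With high probability, for all $v$,
$$|\langle\xi_v^1,G_v^2\rangle|\lesssim n^{-1/2}\|G_v^2\|.$$
The same holds with the folds exchanged.

Second, take $\mathcal G$ to be the unit ball of $V\times V$. This gives
$$\mathbb E\sup_v\|\xi_v^2\|\lesssim n^{-1/2}+\sqrt{D/N}.$$

Third, condition on fold 2 and take $\mathcal G=\{\xi_v^2\}$. If $\mathbf 1_k$ is the $k$th coordinate vector, then $\sup_v|\langle\zeta,\xi_v^2\rangle|=\sum_k|\langle\zeta,\xi^2_{\mathbf 1_k}\rangle|$. Applying (4) with $B^2=1/K$ gives $\mathbb E\|\xi^2_{\mathbf 1_k}\|^2\lesssim D/(NK)$. Hence
$$\mathbb E\sup_v|\langle\xi_v^1,\xi_v^2\rangle|\lesssim\frac1n+\sqrt{\frac D{nN}}+\frac K{\sqrt N}\sqrt{\frac D{NK}}\lesssim\varepsilon^2,$$
where we used $N=nK$ and $n\ge n_0$.

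Expand $\hat q$ and use homogeneity. With high probability,
$$\big|\hat q(v)-\|F_v\|^2\big|\lesssim\varepsilon\|F_v\|+\varepsilon^2\qquad\text{whenever }|v|_\infty\le R+1.\tag{6}$$
A spanner of $\{F_v:|v|_\infty\le1\}$ gives a matrix $U^*$ such that each $v$ has a $c\in[-1,1]^R$ with $F_{v-U^*c}=0$. By (6), the criterion of Step 1 is at most $O(\varepsilon^2)$ at $U^*$, and hence at $\hat U$. So each $v$ has a $c$ for which $x=\|F_{v-\hat Uc}\|$ satisfies $x^2\lesssim\varepsilon x+\varepsilon^2$. Thus $x\lesssim\varepsilon$. ∎

**Lemma 3** (Step 2). *With high probability, $\|F_w-\mu_0\|\lesssim\varepsilon$.*

*Proof.* Condition on folds 1 and 2, and abbreviate the subscript $\hat Uc$ to $c$. Put $\Delta_c=\|F_c-\mu_0\|$. Lemmas 1 and 2 give $c^*\in[-\Lambda,\Lambda]^R$ with $\Delta_{c^*}\lesssim\varepsilon$. With $\nu(g)=\mathbb P_1[O\cdot g(X)]-\langle\mu_0,g\rangle$, we have
$$\hat Q(c)+\|\mu_0\|^2=\langle\hat F_c^3-\mu_0,\hat F_c^4-\mu_0\rangle-\nu(\hat F_c^3+\hat F_c^4).$$

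Each $\xi_c^j$ is a bounded combination of $R$ noise functions, and the $G_c^j-\mu_0$ lie in a space of dimension at most $R+1$. We can therefore apply (4) and $\mathbb E\nu(g)^2\lesssim\|g\|^2/n_0$ to $O(R^2)$ coordinates. With high probability, uniformly in $c$ and for $\{j,j'\}=\{3,4\}$,
$$|\langle\xi_c^3,\xi_c^4\rangle|\lesssim\frac{\sqrt D}N,\qquad|\nu(\xi_c^j)|\lesssim\sqrt{\frac D{n_0N}},$$
$$|\langle\xi_c^j,G_c^{j'}-\mu_0\rangle|+|\nu(G_c^j-G_{c^*}^j)|\lesssim n_0^{-1/2}(\Delta_c+\varepsilon).$$
Also $\langle G_c^3-\mu_0,G_c^4-\mu_0\rangle=\Delta_c^2+O(\varepsilon\Delta_c+\varepsilon^2)$. Therefore
$$0\ge\hat Q(\hat c)-\hat Q(c^*)\ge\Delta_{\hat c}^2-O(\varepsilon\Delta_{\hat c}+\varepsilon^2),$$
which gives $\Delta_{\hat c}\lesssim\varepsilon$. ∎

Put $a=1/e_0$ and $b=u_0/e_0$. Both have bounded Hölder norm. Let $\bar a$ and $\bar b$ be the means of $\hat a$ and $\hat b$ given $w$ and fold 5.

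**Lemma 4** (Step 3). *With high probability, $\|\bar a-a\|+\|\bar b-b\|\lesssim\varepsilon$.*

*Proof.* Since $|w|_\infty\le R\Lambda$, the two responses in Step 3 are $O(1)$. Let $A$ and $B$ be their regression functions, and write $F_w=(e_w,u_w)$. Direct calculation gives
$$A-a=\frac{e_0-e_w}{\tilde e^2}-\frac{(\tilde e-e_0)^2}{\tilde e^2e_0},$$
$$B-b=\frac{(u_w-u_0)-\tilde m(e_w-e_0)}{\tilde e}+\frac{(\tilde m-b)(\tilde e-e_0)}{\tilde e}.$$

Let $\check F$ be the fold-5 estimator before clipping. Clipping bounds the distance to $\mu_0$ and does not increase it. Hence, pointwise,
$$|A-a|+|B-b|\lesssim|F_w-\mu_0|+\min\{1,|\check F-\mu_0|^2\}\lesssim|F_w-\mu_0|+|\check F-F_w|^2 .$$
By (2), (3) and the fourth-moment bound after (4),
$$\mathbb E\int|\check F-F_w|^4\,dP\lesssim N^{-4s/(2s+d)}\le t.$$
Lemma 3 now gives $\|A-a\|+\|B-b\|\lesssim\varepsilon$. Finally $\bar a-a=\Pi(A-a)+(\Pi a-a)$, where $\Pi$ projects onto $V$, and likewise for $\bar b$. Apply (3). ∎

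Define
$$\Psi(\alpha,\beta)=\int\big(\beta+u_0\alpha-e_0\,(\alpha\star\beta)\big)\,dP .$$
Given $(\hat a,\hat b)$, the mean of $\hat\psi$ is $\Psi(\hat a,\hat b)$.

**Lemma 5** (Step 4). *With high probability,*
$$|\Psi(\hat a,\hat b)-\psi|\lesssim\varepsilon^2,\qquad\|\hat a\|^2+\|\hat b\|^2+\|\hat a\star\hat b\|^2\lesssim1+D/N .$$

*Proof.* Condition on $w$ and fold 5, on the event of Lemma 4. Then $\hat a$ and $\hat b$ are independent.

*Bias.* The doubly robust identity gives
$$\Big|\int(\bar b+u_0\bar a-e_0\bar a\bar b)\,dP-\psi\Big|=\Big|\int e_0(\bar a-a)(\bar b-b)\,dP\Big|\lesssim\varepsilon^2 .$$
This settles the bias when $D\le N$. When $D>N$, definition (1) gives
$$\alpha\beta-\alpha\star\beta=(\alpha_2-\alpha_1)(\beta-\beta_3)+(\alpha-\alpha_3)(\beta_2-\beta_1)+(\mathrm{Id}-\Pi_1)[(\alpha-\alpha_2)(\beta-\beta_2)].$$

Integrate this against $e_0$. The function $(\alpha_2-\alpha_1)\Pi_2e_0$ lies in $V(M,2p)$, so it is orthogonal to $\beta-\beta_3$. We may thus replace $e_0$ by $e_0-\Pi_2e_0$ in the first term, and likewise in the second. In the third term, move $\mathrm{Id}-\Pi_1$ onto $e_0$. By (3),
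$$\begin{aligned}\Big|\int e_0(\alpha\beta-\alpha\star\beta)\,dP\Big|\lesssim{}&M^{-s/d}\big(\|\alpha_2-\alpha_1\|\,\|\beta-\beta_3\|+\|\alpha-\alpha_3\|\,\|\beta_2-\beta_1\|\big)\\&+N^{-s/d}\|\alpha-\alpha_2\|\,\|\beta-\beta_2\|.\end{aligned}\tag{7}$$

Since $D>N$, the resolution is that of Theorem 1 and $t\ge n_0^{-1/2}$. Hence $\varepsilon\lesssim D^{-s/d}$. Lemma 4 and (3) then give
$$\|\bar a_2-\bar a_1\|\lesssim N^{-s/d},\qquad\|\bar a-\bar a_2\|+\|\bar a-\bar a_3\|\lesssim M^{-s/d},$$
and the same bounds for $\bar b$. At $(\bar a,\bar b)$, the right side of (7) is therefore of order at most
$$(M^2N)^{-s/d}=(N^2D)^{-s/d}\le D^{-2s/d}\le t .$$

*Noise from the history.* By (7), the bilinear form $H(\alpha,\beta)=\int e_0(\alpha\star\beta)\,dP$ satisfies $|H(\alpha,\beta)|\lesssim\|\alpha\|\|\beta\|$. This also holds when $D\le N$. The difference $\Psi(\hat a,\hat b)-\Psi(\bar a,\bar b)$ consists of bounded linear functionals of the two noises and the term $-H(\hat a-\bar a,\hat b-\bar b)$. By (4), independence and (2), its second moment is $O(1/N+D/N^2)=O(t^2)$.

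*Norms.* By (3) and (4), $\mathbb E\hat a(x)^2\lesssim1+D/N$ for every $x$, and likewise for $\hat b$. Independence finishes the case $D\le N$.

If $D>N$, the same facts give $\mathbb E\hat a_1(x)^2\lesssim1$ and $\mathbb E\hat a_j(x)^2\lesssim M/N$ for $j=2,3$, and likewise for $\hat b$. Since $(M/N)^2=D/N$, each of the first five terms in (1) has mean square $O(D/N)$.

For the last term, let $\chi$ be a basis function of $V(N,p)$, supported on a cell $\Omega$. Then
$$\langle\chi,(\hat a-\hat a_2)(\hat b-\hat b_2)\rangle=\langle\hat a,g\rangle,\qquad g=(\Pi-\Pi_2)[\chi(\hat b-\hat b_2)].$$
The function $g$ is supported on $\Omega$, and $\|g\|^2\lesssim N\|(\hat b-\hat b_2)1_\Omega\|^2$. Since $\bar a$ is bounded and $P(\Omega)\lesssim1/N$, (4) gives
$$\mathbb E[\langle\hat a,g\rangle^2\mid\hat b]\lesssim\|g\|^2/N\lesssim\|(\hat b-\hat b_2)1_\Omega\|^2 .$$
Summing over $\chi$ bounds the mean square of the last term by $O(\mathbb E\|\hat b\|^2)=O(D/N)$. ∎

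## B. Supplementary materials for Section 4

**Proof of Theorem 1**

The second half of $T_0$ is independent of $(\hat a,\hat b)$. Lemma 5 and Chebyshev's inequality give, with high probability,
$$|\hat\psi-\psi|\lesssim\varepsilon^2+\sqrt{\frac{1+D/N}{n_0}}\lesssim n_0^{-1/2}+t .$$
The stated $D$ makes $t\le C(n_0N)^{-2s/(4s+d)}$. Take a union bound over both halves and both arms. ∎

**Proof of Theorem 2**

Let $P$ be uniform, let $Y(0)=0$, and let $Y(1)$ be Bernoulli and independent of $I$ given $X$. It suffices to prove the bound for each of its two terms.

For the first term, take $e_k=1/2$ and $m_{k,1}=1/2\pm c/\sqrt{n_0}$, with i.i.d. fair signs. The history is independent of the new sign. For small $c$, the two laws of $T_0$ are within $1/3$ in total variation, so every test between them errs with probability at least $1/3$.

*Construction for the second term.* Partition the cube into $D=\lceil(n_0N)^{1/(4s+d)}\rceil^d$ equal cells. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^d$, with $|\chi|\le1$ and $\int\chi=0$. Let $\chi_j$ be its copy on cell $j$, with the same height. For independent fair signs $\lambda_j$, put
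$$h=\rho\sum_j\lambda_j\chi_j,\qquad\rho=c_1D^{-s/d}.$$
Each task draws its own independent fair signs $(\theta,\theta')$ and has
$$e=\tfrac12+\theta h,\qquad m_1=\tfrac12+\theta'h-2\theta\theta'h^2 .$$
These heads are linear in $(h,h^2)$ and quadratic in $h$. For small $c_1$, Assumptions 1–5 hold for each fixed $\lambda$. The effect in the new task is
$$\tau=\tfrac12-2\theta_0\theta_0'\,\rho^2\!\int\chi^2 .\tag{8}$$

Now $em_1=\frac14+\frac12(\theta+\theta')h-2\theta'h^3$. Thus $e-\frac12$ and $em_1-\frac14$ are both odd in $h$. Let $Q$ be the law of a record when $h=0$. On cell $j$, a record has likelihood ratio $1+\lambda_jg$ with respect to $Q$. Here $g$ does not depend on $\lambda$, $|g|\le C\rho$, and $\mathbb E_Q[g\mid X]=0$.

*What the history reveals.* Let $\mathcal H$ consist of the past records and past heads. Their likelihood factors over cells, so the $\lambda_j$ are independent given $\mathcal H$. Call their conditional means $\bar\lambda_j$. Pinsker's inequality bounds $\sum_j\bar\lambda_j^2$ by twice the Kullback–Leibler divergence of the posterior from the prior. The mean of that divergence is the mutual information between $\lambda$ and $\mathcal H$. This is at most $N$ times the largest divergence of one record's law from $Q$. Hence
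$$\mathbb E\sum_j\bar\lambda_j^2\le CN\rho^2 .\tag{9}$$

*The new task is nearly uninformative.* Fix $(\theta_0,\theta_0')$, and let $\mathbb M$ be the law of $T_0$ given $\mathcal H$. Put $\eta=\mathbb E_Q[g^21\{X\in\text{cell }j\}]$. This does not depend on $j$, and $\eta\le C\rho^2/D$. For independent posterior draws $\lambda,\lambda'$,
$$\begin{aligned}\int\Big(\frac{d\mathbb M}{dQ^{n_0}}\Big)^2dQ^{n_0}&=\mathbb E\Big[\Big(1+\eta\sum_j\lambda_j\lambda_j'\Big)^{n_0}\,\Big|\,\mathcal H\Big]\\&\le\prod_j\big(\cosh(n_0\eta)+\bar\lambda_j^2\sinh(n_0\eta)\big)\le e^\Xi,\end{aligned}$$
where $\Xi=D(n_0\eta)^2/2+n_0\eta\sum_j\bar\lambda_j^2$. By (9) and $n_0\le N$,
$$\mathbb E\,\Xi\le Cn_0N\rho^4/D\le Cc_1^4 .$$

The total variation between $\mathbb M$ and $Q^{n_0}$ is at most $\min\{1,\frac12\sqrt{e^\Xi-1}\}\le\sqrt\Xi$. Its mean is at most $1/6$ when $c_1$ is small. So the laws of all the data given $\theta_0\theta_0'=1$ and given $\theta_0\theta_0'=-1$ are within $1/3$.

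Every test between these two cases errs with probability at least $1/3$. By (8), $|\hat\tau-\tau|\ge2\rho^2\int\chi^2$ with probability at least $1/3$ on average over $\lambda$, and hence for some $\lambda$. Finally, $\rho^2\ge c(n_0N)^{-2s/(4s+d)}$. ∎

**Proof of Theorem 3**

*(a)* Choose $D$ with $n_0^{d/(4s)}\ll D\ll N$. Then $\star$ is the ordinary product, and $\sqrt{n_0}\,\varepsilon^2\to0$. Lemma 4, (4), independence and the bound $\sup_x\mathbb E\hat b(x)^2\lesssim1$ give, with high probability,
$$\|\hat a-a\|^2+\|\hat b-b\|^2+\|\hat a\hat b-ab\|^2\lesssim\varepsilon^2+D/N .$$
The estimated score therefore differs from the oracle score $b+Ia(Y-b)$ by a term of mean square $O(\varepsilon^2+D/N)$. By Lemma 5, the mean of this difference is $O(\varepsilon^2)$. Hence
$$\sqrt{n_0}\,\big|\hat\psi-\mathbb P_2[b+Ia(Y-b)]\big|\lesssim\sqrt{n_0}\,\varepsilon^2+\sqrt{\varepsilon^2+D/N}.\tag{10}$$

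Let $\delta\to0$ so slowly that $\Lambda\le K$ and $\Lambda^C$ times the right side of (10) tends to zero. Summing over halves and arms gives the expansion. Mean-square convergence to the bounded oracle scores gives $\hat\sigma^2-\sigma^2\to0$ in probability. The Berry–Esseen theorem, applied given $\mathbb P^{(0)}$, gives the normal limit.

*(b)* Choose $D\gg n_0^{d/(4s)}$ with $D\log D\ll N$. On a fold that uses $J$ cells, put $\hat\Gamma=N'^{-1}\sum_i\varphi(X_i)\varphi(X_i)^\top$. The summands have mean equal to the identity and norm at most $CJ$. By the matrix Chernoff bound (Tropp 2012, Theorem 1.1), the eigenvalues of $\hat\Gamma$ lie in $[1/2,3/2]$ except with probability $CJe^{-cN/J}$. This tends to zero on every fold.

When analyzing a fold, condition on its covariates and work on this event. Its labels and responses remain independent across records. The mean of the least-squares estimator is $\hat\Pi\,\mathbb E[W\mid X=\cdot\,]$, where $\hat\Pi$ is the projection under the fold's empirical law $\hat P$.

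On each cell $\Omega$,
$$\|1_\Omega\hat\Pi f\|_\infty^2\le CJ\,\hat P[1_\Omega(\hat\Pi f)^2]\le CJ\,\hat P(\Omega)\|f\|_\infty^2\le C\|f\|_\infty^2 .$$
Since $\hat\Pi$ reproduces piecewise polynomials, (3) holds for $\hat\Pi$.

The least-squares weights are $\kappa_i=\varphi(\cdot)^\top\hat\Gamma^{-1}\varphi(X_i)/N'$. They satisfy
$$\|\kappa_i\|_\infty\le CJ/N,\qquad\sum_i\langle\kappa_i,g\rangle^2\le C\|g\|^2/N.$$
So (4), the fourth-moment bound and (5) all hold, with $\omega_i=\kappa_iO_i$. Three points remain.

- In Lemma 2, the Lebesgue inner product with $g$ equals the $L^2(P)$ inner product with $g$ divided by the density. The two norms are equivalent, so the proof carries over.
- In Lemma 3, using fold 8 adds a quadratic form in $c$ to $\hat Q$. Each of its $R^2$ coefficients has second moment $O((1+D/N)^2/N)$, which is $O(t^2)$ by (2). The criterion thus changes by $O(\varepsilon^2)$, uniformly in $c$.
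- In Lemma 4, $\|\hat\Pi(A-a)\|^2\le2\hat P(A-a)^2$. The right side has mean $2\|A-a\|^2$, because $A$ is independent of fold 6. The same argument applies to $B$.

Lemma 5 for $D\le N$, and the proof of part (a), now apply unchanged. ∎

**Proof of Corollary 1**

After the trimming in Section 3, $\log N\le C\log(2n_0)$. The Chebyshev coefficients of each head decay geometrically, while derivatives of Chebyshev polynomials grow polynomially in the degree. Truncation at degree $q=\lceil C\log N\rceil$ therefore approximates each head, and its derivatives up to order $\lceil s\rceil$, within $N^{-4}$. Let $e_k'$ and $m_{k,l}'$ be the truncated heads composed with $\mathbf h$.

Define modified tasks as follows. Use $e_k'$ as the propensity score. Independently, with probability $N^{-2}$, replace $Y(l)$ by
$$\tfrac12+(N^2-1)(m'_{k,l}-m_{k,l})(X)\in[0,1].$$
The outcome regression becomes $(1-N^{-2})m'_{k,l}+N^{-2}/2$, a polynomial in $\mathbf h$.

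The modified tasks satisfy Assumptions 1–5 with a larger constant $L$ and with $R\le C\log^r(2n_0)$. Their data differ from the original data by $O(1/N)$ in total variation, and their effect differs by $O(N^{-2})$. Theorem 1 therefore transfers.

For inference, take $D=n_0^{d/(4s)}\log^{C'}n_0$ with $C'$ large, and take the exponent $C$ in the condition on $N$ larger still. Then (10) tends to zero even after multiplication by the hidden power of $\Lambda$, provided $\delta\to0$ slowly. ∎

**Proof of Theorem 4**

*Upper bound.* Trim only the number of tasks. Every $G\in\operatorname{span}\{\mu_1,\dots,\mu_K\}$ equals $F_v$ with $v_k=\langle\mu_k,\Sigma^+G\rangle$, where $\Sigma^+$ is the pseudo-inverse. Since $|v|_\infty\le\sqrt2\|G\|/\gamma$, the Hölder norm of $G$ is at most $C\|G\|/\gamma$. This property is inherited by the span of the retained tasks. By (3), a large constant resolution $D$ gives $\|\Pi G\|\ge\|G\|/2$ on that span.

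Run Steps 1 and 2 at this resolution. Apply the proofs of Lemmas 2 and 3 to the projected functions $\Pi\mu_k$. There is now no approximation error, so $\varepsilon^2$ is replaced by $\sqrt{D/(n_0N)}+1/n_0\lesssim1/n_0$. It follows that
$$\|F_w-\mu_0\|_\infty\lesssim\|\Pi(F_w-\mu_0)\|\lesssim n_0^{-1/2}.$$
Unless the claimed bound is trivial, $F_w$ then lies in the clipping range, and $\int u_w/e_w\,dP=\psi+O(n_0^{-1/2})$.

Now run Steps 3 and 4 with $D=N^{2d/(4s+d)}$. In Step 4, use fold 8 with response $w_ZO$ in place of the new task. Lemmas 4 and 5 need only a bounded response whose Hölder regression function lies in the clipping range. They therefore apply with $(\mu_0,n_0)$ replaced by $(F_w,N)$. The error in estimating $\int u_w/e_w\,dP$ is $O(N^{-4s/(4s+d)})$.

*Lower bound.* In the construction for Theorem 2, give all $K+1$ tasks the same pair $(\theta,\theta')$. For each arm, $\Sigma$ then has rank one, and its nonzero eigenvalue is bounded below. Repeat the second-moment calculation with $\bar\lambda_j=0$ and with $n_0+N$ in place of $n_0$. It gives $\Xi\le CN^2\rho^4/D$. Taking $D\asymp N^{2d/(4s+d)}$ yields the term $N^{-4s/(4s+d)}$.

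For the term $n_0^{-1/2}$, take $e_k=1/2$. Assign the tasks as evenly as possible, in random order, to the constant treated means $1/4$ and $3/4$. Add independent perturbations $\pm c/\sqrt{n_0}$. For $K\ge3$ the eigenvalue condition holds, and the two-point argument from Theorem 2 applies. ∎
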